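# The critical jump intensity for heteroscedasticity tests of high-frequency data with Lévy jumps and i.i.d. noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many jumps a test of constant volatility can tolerate. A price with bounded volatility is observed $n$ times in a day. Its jumps form a Lévy process of unknown law with intensity at most $\lambda$, the microstructure noise is i.i.d., and both are independent of the continuous part. Without noise, consistent testing is possible for $\lambda\le\frac58 n\log n-2n\log\log n$ and impossible for $\lambda\ge\frac58 n\log n$. With noise of fixed variance, it is possible if and only if $\lambda=o(n^{2/3})$. Below these boundaries we find the minimax $L^2$ separation rate for deterministic volatility of smoothness $\beta\in[1/4,1]$. The lower bounds hold even when the jump law is known. The matching test uses bounds on the intensity, the noise variance, the volatility and its roughness, but its level is valid in finite samples without them.

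## 1. Introduction

Whether volatility stays constant during a trading day is a basic specification question for a semi-martingale price model. Tests were given by Dette and Podolskij (2008) and Christensen et al. (2018), among others. Liu, Liu and Zhang (2020), hereafter LLZ, compare spot volatility estimators with an estimator of integrated volatility. They remove finitely many jumps by truncation (Mancini, 2009) and, separately, remove noise by pre-averaging (Podolskij and Vetter, 2009).

Their simulations reveal a limitation that their theory does not describe. With $n=780$, the rejection rate of their 5% test under the null is 0.04 without jumps, 0.27 at jump intensity $\lambda=50$, and 0.76 at $\lambda=100$ (LLZ, Table 1). We ask at what intensity every test must fail, and how much power can be kept before that point.

The optimality results we know of either exclude jumps or keep them in a bounded class. Brutsche and Riepl (2026) obtain sharp sup-norm results for deterministic volatility without jumps or noise. Bull (2017) obtains near-optimal rates in models with finite variation jumps or noise. Bibinger et al. (2017) treat change points, and Reiß et al. (2015) derive the $L^2$ rate $n^{-2\beta/(4\beta+1)}$ for testing a constant beta.

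On the effect of jumps, the closest work is Aït-Sahalia and Jacod (2008). They show that a fixed Lévy perturbation asymptotically costs no Fisher information about volatility, and that this is not uniform over all perturbations. Reiß (2013) and Jacod and Reiß (2014) quantify the cost of jump activity for inference on the volatility level. Bull (2014) shows that normalized volatility escapes this cost in time-changed Lévy models. None of these papers locates the intensity at which constancy ceases to be testable.

We answer the question for Lévy jumps and i.i.d. noise that are independent of the continuous part. The answer is governed by an effective sample size $N$. Without noise,
$$N=n\,e^{-8\lambda/(5n)}.$$
Counting the jump-free returns suggests $ne^{-\lambda/n}$, but this is too optimistic, because those returns can be hidden among the others. Gaussian jumps of a suitable size produce the exponent $8/5$, and we prove that no jump law produces a larger one. Constancy can therefore be tested at a polynomial rate when $\lambda=\gamma n\log n$ with $0<\gamma<5/8$, although integrated volatility has no uniformly consistent estimator there.

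With noise of fixed variance and $\lambda\le n$, we find
$$N\asymp\min\big(\sqrt n,\ n^2/\lambda^3\big).$$
The first term is familiar from Gloter and Jacod (2001) and Reiß (2011). Our contribution is the dependence on $\lambda$, which we obtain for every noise level.

Several tools are borrowed. Random-sign alternatives and quadratic block statistics come from Ingster's theory (Ingster and Suslina, 2003). Trigonometric transforms of returns follow Todorov and Tauchen (2012). We also use Maurey's sampling argument (Pisier, 1981) and Neumann bracketing from the theory of random Schrödinger operators (Simon, 1985).

Section 2 presents the lower bound, the test, and their consequences without and with noise. Section 3 concludes. All proofs are in the Appendix. The paper is theoretical and contains no simulation or empirical study.

## 2. Theoretical results

We observe
$$Z_{i/n}=X_{i/n}+J_{i/n}+\epsilon_i,\quad i=0,\dots,n,\qquad X_t=\int_0^t\sigma_s\,dB_s,$$
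and write $\Delta_i^nZ=Z_{i/n}-Z_{(i-1)/n}$. Unless stated otherwise, $\sigma\ge0$ is a deterministic measurable function with $\sigma^2\le2$. Any other known bound reduces to this one by a change of units. Volatility independent of $(B,J,\epsilon)$ is covered by conditioning.

Let $\lambda,\eta\ge0$, both of which may depend on $n$, and put
$$\mu=\lambda/n,\qquad \tau=\max(1,\eta\sqrt n).$$

**Assumption 1.** The components $X$, $J$ and $\epsilon$ are independent. The $\epsilon_i$ are i.i.d. with variance at most $\eta^2$. The process $J$ is a Lévy process with arbitrary drift and no Brownian part, whose Lévy measure satisfies
$$\int\min(1,nx^2/\tau)\,\nu(dx)\le\lambda .$$

The laws of $J$ and $\epsilon$ are unknown and may depend on $n$. Every compound Poisson process of intensity at most $\lambda$ is allowed, whatever its jump sizes.

As in LLZ, heteroscedasticity is measured by
$$d(\sigma)^2=\int_0^1(\sigma_t^2-IV)^2dt,\qquad IV=\int_0^1\sigma_t^2dt .$$
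For $\beta\in[1/4,1]$ and $L>0$, the class $\mathcal S(\beta,L)$ consists of those $\sigma$ with
$$\int_0^{1-h}(\sigma^2_{t+h}-\sigma^2_t)^2dt\le L^2h^{2\beta},\qquad 0<h<1.$$
With $1/0=\infty$, define the window length and the effective sample size by
$$p=\max\{1,\lfloor\min(\tau,1/\mu)\rfloor\},\qquad N=\frac{n\,p^3}{\tau^4}\,e^{-8\mu/5}.\tag{1}$$
Note that $p\le\tau$ and $N\le n/p$. The letters $c$ and $C$ denote positive absolute constants whose values may vary.

### 2.1. Lower bound and test procedure

Let $P_\sigma$ be the law of the data, and let KL denote Kullback–Leibler divergence.

**Theorem 1.** *For every $n,\lambda,\eta$ there is a compound Poisson process $J$ of intensity $\lambda$, with symmetric jumps, such that the following hold under $\mathcal N(0,\eta^2)$ noise.*

1. *If $1/2\le\sigma^2\le3/2$, then $\mathrm{KL}(P_\sigma\|P_1)\le CN$.*
2. *For $\varepsilon>0$ there is $A_0=A_0(\beta,L,\varepsilon)>0$ with the following property. Every test of level $\alpha$ under $P_1$ has power at most $\alpha+\varepsilon$ against some $\sigma\in\mathcal S(\beta,L)$ with*
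$$d(\sigma)\ge A_0\min\{1,N^{-2\beta/(4\beta+1)}\}.$$

We now construct a test attaining this bound. It pre-averages the returns, selects a score from one third of them, and compares block means of that score on the other two thirds.

Choose an integer $m$ with $2\le m\le N/6$, and set $\ell=\lfloor n/(6pm)\rfloor\ge1$ and $K=m\ell$. In each block $((j-1)/m,j/m]$, take $3\ell$ disjoint windows of $2p$ consecutive observation times. If window $i$ consists of $(k+1)/n,\dots,(k+2p)/n$, put
$$x_i=\frac{\theta}{p}\sum_{r=1}^p\big(Z_{(k+p+r)/n}-Z_{(k+r)/n}\big),\qquad \theta^2=\frac{np}{40\tau^2}.$$
Assign $\ell$ windows from every block to each of three groups, numbered 0, 1 and 2.

Put
$$(q,H)=(1,1)\ \text{ if }\lambda\le n,\qquad (q,H)=(n,\mu^2\log n)\ \text{ if }\lambda>n.$$
For complex functions of $u\in\{1/q,2/q,\dots,1\}$, use the real inner product
$$\langle f,w\rangle=\operatorname{Re}\frac1q\sum_uf(u)\overline{w(u)}$$
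and its norm $\|\cdot\|$. The score is selected from a finite set $\mathcal W$ of unit vectors. If $\lambda\le n$, this is the set of eighth roots of unity. If $\lambda>n$, it is the set constructed in Lemma 2, which depends only on $n$ and $\lambda$. In both cases $\log|\mathcal W|\le CH$.

Let $\widehat\psi(u)$ be the mean of $e^{\mathrm iux_i}$ over group 0, and define
$$\widehat w\in\arg\max_{w\in\mathcal W}\langle u^2\widehat\psi,w\rangle,\qquad h(x)=\langle e^{\mathrm iux},\widehat w\rangle .$$
For $\lambda\le n$, the score $h$ is just a shifted cosine.

Let $Y_j$ and $Y_j'$ be the means of $h(x_i)$ over the windows of block $j$ in groups 1 and 2. Let $\widehat s^{\,2}$ and $\widehat s'^{\,2}$ be the sample variances of $h(x_i)$ in these two groups, with divisor $K-1$. The test statistic is
$$\mathcal T=\frac{\ell\sum_{j=1}^m(Y_j-\overline Y)(Y_j'-\overline{Y'})}{\sqrt{m-1}\;\widehat s\,\widehat s'},\qquad 0/0:=0 .$$
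Finally, let $e_m(\sigma)$ be the $L^2$ distance between $\sigma^2$ and the step function of its $m$ block averages.

**Theorem 2.** *Let Assumption 1 hold and $2\le m\le N/6$.*

1. *If $\sigma$ is constant, then $\mathbf E\mathcal T^2\le1$, so rejecting when $\mathcal T>\alpha^{-1/2}$ has level at most $\alpha$. This remains true when the bounds involving $\lambda$, $\eta$ and $\sigma^2\le 2$ are violated.*
2. *For $\alpha,\varepsilon\in(0,1)$ there is $A=A(\alpha,\varepsilon)$ such that this test has power at least $1-\varepsilon$ whenever*
$$N\ge AH,\qquad d(\sigma)^2\ge A\{e_m(\sigma)^2+\sqrt m/N\}.$$
*In particular, take $m=\lfloor N^{2/(4\beta+1)}/6\rfloor$. There is $A_1=A_1(\alpha,\varepsilon,\beta,L)$ such that, if $N\ge A_1H$, the power is at least $1-\varepsilon$ for every $\sigma\in\mathcal S(\beta,L)$ with*
$$d(\sigma)\ge A_1N^{-2\beta/(4\beta+1)}.$$
3. *Suppose instead that $dX_t=\sigma_t(b_tdt+dB_t)$ on a fixed filtered space, whose sigma-field $\mathcal F$ is independent of $(J,\epsilon)$. Let $b$ be bounded and progressive, and let $\sigma\ge0$ be continuous and adapted with $\sigma^2\le2$. If $m\to\infty$, $m/N\to0$ and $N/H\to\infty$, then*
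$$P\big(\{\mathcal T>N^{1/4}\}\,\triangle\,\Omega^v\big)\to0,\qquad \Omega^v=\{\sigma\text{ is not constant on }[0,1]\}.$$

The two theorems show that the minimax separation rate over $\mathcal S(\beta,L)$ is $N^{-2\beta/(4\beta+1)}$ whenever $N/H\to\infty$. Part 3 gives consistency in the pathwise formulation of LLZ, with leverage allowed.

Say that *consistent testing is possible* if some sequence of tests has rejection probability tending to 0 for each constant $\sigma$ and to 1 for each continuous non-constant $\sigma$, uniformly over the laws in Assumption 1. By Theorem 2(3), this holds if $N/H\to\infty$. By Theorem 1(1), it fails if $N$ is bounded along a subsequence. Indeed, for any rejection region $D$,
$$P_\sigma(D)\log\{1/P_1(D)\}\le \mathrm{KL}(P_\sigma\|P_1)+\log2 .$$
Both conclusions remain true if only compound Poisson jumps of intensity at most $\lambda$ are considered.

### 2.2. Jumps without noise

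For $\eta=0$, formula (1) gives $N=ne^{-8\mu/5}$.

**Corollary 1.** *Let Assumption 1 hold with $\eta=0$.*

1. *If $\lambda\le\frac58n\log n-2n\log\log n$, consistent testing is possible, and the minimax separation rate over $\mathcal S(\beta,L)$ is*
$$\big(ne^{-8\lambda/(5n)}\big)^{-2\beta/(4\beta+1)}.$$
*This is the jump-free rate if and only if $\lambda=O(n)$.*
2. *If $\lambda\ge\frac58n\log n$, consistent testing is impossible.*

In the first case $N\ge(\log n)^{16/5}$ and $H\le(\log n)^3$. In the second case $N\le1$.

The exponent has a simple explanation. After scaling by $\sqrt n$, the jump-free returns form a peak of mass $e^{-\mu}$ and unit width. Suppose that the other returns are spread over a width $S$. Against this background, the peak carries information at most of order $Se^{-2\mu}$ about $\sigma^2$. The background itself carries information of order $S^{-4}$. The two terms balance at $S=e^{2\mu/5}$. Lemma 1 shows that no other jump law does more damage, and Lemma 2 shows that a suitable score can be learned from the data.

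**Remark 1.** Let $I(\mu)$ be the infimum of the Fisher information about $v$, at $v=1$, in $\mathcal N(0,v)*\Pi$, over compound Poisson laws $\Pi$ with $\mu$ expected jumps. Then
$$c\,e^{-8\mu/5}\le I(\mu)\le C\,e^{-8\mu/5}\qquad\text{for all }\mu>0.$$
The upper bound is (7) below with $t=1$, $\mu'=\mu$ and $S=e^{2\mu/5}$. For the lower bound, use Lemma 1 with $q\ge2e^\mu$ and apply the Cramér–Rao inequality to $\langle e^{\mathrm iux},\Psi/\|\Psi\|\rangle$. Its variance is at most $Q$, and its mean has derivative at least $c\|\Psi\|$ in absolute value.

The next result compares this boundary with the approach of LLZ. Their statistic $\mathcal T^{n,Thr}(k_n)$ uses blocks of $k_n$ returns, where $k_n\to\infty$ and $k_n^2/n\to0$. It truncates squared returns at $r(1/n)$, where $r(1/n)\to0$ and $nr(1/n)/\log n\to\infty$.

**Proposition 1.** *Let $\eta=0$.*

1. *Let $\sigma\equiv1$, let $J$ be a Poisson process of intensity $\lambda$, and let $k_n$ divide $n$. If $\lambda/\sqrt{nk_n}\to\gamma<\infty$, then*
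$$\mathcal T^{n,Thr}(k_n)\to^d\mathcal N(3\gamma/\sqrt8,\,1).$$
2. *For every $\gamma>0$ there are $a\in(0,1]$ and compound Poisson processes $J^0,J^1$ of intensity at most $\gamma n\log n$ with the following property. The total variation distance between the laws of the data under $(\sigma^2\equiv1,J^0)$ and $(\sigma^2\equiv1+a,J^1)$ tends to zero. The constant $a$ does not depend on $n$.*

Thus the calibration of LLZ already fails at an intensity that is $o(n^{3/4})$. Part 2, which adapts the construction of Jacod and Reiß (2014), shows that an argument relying on consistent estimation of $IV$ cannot reach order $n\log n$.

**Remark 2.** Time homogeneity of the jumps cannot simply be dropped. Apply the construction of part 2 separately in each sampling interval. If the jump law may change between intervals, then $\sigma^2\equiv1$ and $\sigma_t^2=1+at$ become indistinguishable at intensity $\gamma n\log n$, for every $\gamma>0$.

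### 2.3. Jumps with market microstructure noise

Substitution in (1) gives the following boundaries.

**Corollary 2.** *Let Assumption 1 hold.*

1. *If $\eta>0$ is fixed, consistent testing is possible if and only if $\lambda=o(n^{2/3})$. In that case the minimax separation rate over $\mathcal S(\beta,L)$ is*
$$\min(\sqrt n,\ n^2/\lambda^3)^{-2\beta/(4\beta+1)}.$$
*This is the jump-free rate if and only if $\lambda=O(\sqrt n)$.*
2. *If $\eta=n^{-\gamma}$ with $0\le\gamma\le1/4$, consistent testing is possible if and only if $\lambda=o(n^{(2+4\gamma)/3})$.*
3. *If $\eta=n^{-\gamma}$ with $1/4<\gamma\le1/2$, put $\lambda^*=\frac58(4\gamma-1)n\log n$. Consistent testing is possible for $\lambda\le\lambda^*-2n\log\log n$ and impossible for $\lambda\ge\lambda^*$.*

Noise of fixed size calls for averages over $\sqrt n$ observations, while a jump arrives about every $n/\lambda$ observations. Once $\lambda$ exceeds $\sqrt n$, the windows shorten to $p\approx n/\lambda$. Each of the $n/p$ windows then has squared signal-to-noise ratio of order $(p^2/n)^2$, giving $n^2/\lambda^3$ in total. Theorem 1 shows that no method of combining data across the jumps improves this order.

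**Remark 3.** For bounded $\eta$, dominated convergence shows that every fixed Lévy measure satisfies Assumption 1 with $\lambda=n/\tau$ for large $n$. Then $N\asymp n/\tau$, as without jumps. Hence fixed Lévy jumps cost nothing in rate, even with infinite variation and in the presence of noise. Remarks 1 and 3 of LLZ anticipate extensions of their test to finite variation Lévy jumps, and to jumps and noise together.

## 3. Conclusion

For independent Lévy jumps and i.i.d. noise, the effective sample size (1) determines how well constant volatility can be tested. The critical intensity is $\frac58n\log n$ to first order without noise, and has order $n^{2/3}$ with noise of fixed size.

The lower bounds carry over to any larger model. The upper bounds do not cover the time-varying jump intensities and noise variances that LLZ allow, and under leverage we prove consistency but no separation rate. For $\lambda>n$, the search for the score is not a polynomial-time procedure, and a window of width $2n\log\log n$ below the critical intensity remains undecided.

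## Appendix

We write $\preceq$ for the order of symmetric matrices and $\phi_w$ for the $\mathcal N(0,w)$ density. We use the data processing inequality, Pinsker's inequality and $\mathrm{KL}\le\log(1+\chi^2)$.

**Proof of Theorem 1.**

*Step 1: the jumps.* Let $J=J'+J''$ be a sum of independent compound Poisson processes. The process $J'$ has intensity $\min(\lambda,n)$ and $\mathcal N(0,\tau^2/n)$ jumps. If $\lambda\le n$, then $J''=0$. Otherwise $J''$ has intensity $\lambda-n$ and $\mathcal N(0,S^2/(\lambda-n))$ jumps, where $S=\tau e^{2\mu/5}$.

The observation $Z_0=\epsilon_0$ is independent of the others and is uninformative, so we replace it by 0. Multiply the resulting returns by $\sqrt n$ and number them backwards in time. Let $U_i$ be the number of jumps of $J'$ in return $i$. We reveal $U=(U_i)$ to the statistician, which can only increase divergences.

Let $R_l$ be the matrix of the quadratic form
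$$z_1^2+\sum_{i=1}^{l-1}(z_{i+1}-z_i)^2,$$
and put $s=\eta\sqrt n\le\tau$. Given $U$, the noise and $J'$ together contribute a centered Gaussian vector with covariance $s^2R_n+\tau^2\operatorname{diag}(U)$.

The inverse of $R_l$ is $(\min(i,k))_{i,k\le l}$. The eigenvalues of $R_l$ are
$$4\sin^2\frac{(2k-1)\pi}{4l+2}\ge\frac{4k^2}{9l^2},\qquad k=1,\dots,l.$$
These facts and the discrete Hardy inequality give
$$\operatorname{tr}(I+\tau^2R_l)^{-2}\le\frac{Cl}{\tau},\qquad \operatorname{tr}R_l^{-2}\le\Big(\sum_{i\le l}i\Big)^2=\sum_{i\le l}i^3,\qquad R_l\succeq\operatorname{diag}\Big(\frac1{4i^2}\Big).\tag{2}$$

Given $b$ consecutive indices, start a new cell at the first index and at each $i$ with $U_i\ge1$. Let $r_i\ge1$ be the position of $i$ in its cell. Dropping the squared differences between cells shows that
$$R_b+\operatorname{diag}(U)\succeq\bigoplus_{\text{cells}}R_{|\text{cell}|},\qquad\text{and also}\qquad P(r_i>k)\le e^{-k\min(\mu,1)}.\tag{3}$$

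For any $1\le m\le n$, form $m$ consecutive blocks of $b=\lfloor n/m\rfloor$ returns. Suppose the Brownian part of return $i$ in block $j$ has variance $1+\xi_j\delta_i$, where $|\delta_i|\le\delta\le1/2$ and the $\xi_j$ are independent random signs. The remaining returns have Brownian variance 1. Let $\overline P$ be the mixture law. In Steps 2 and 3 we prove part 1, together with
$$\mathrm{KL}(\overline P\|P_1)\le C\delta^4(m+N^2/m).\tag{4}$$

*Step 2: the case $\mu\le1$.* Remove from the form $R_n$ the term $z_1^2$ and all squared differences across block boundaries. This gives a more informative experiment, since the original one is recovered by adding an independent Gaussian vector. Given $U$, the blocks and the remaining returns are now independent. Under the null, a block has covariance
$$\Sigma=\Sigma_+-s^2\mathbf e_1\mathbf e_1^\top,\qquad \Sigma_+=I+s^2R_b+\tau^2\operatorname{diag}(U),$$
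where $\mathbf e_1$ is the first coordinate vector.

Either $s=\tau$ or $\tau=1$. Since $R_b\preceq4I$, in both cases
$$5\Sigma_+\succeq I+\tau^2\{R_b+\operatorname{diag}(U)\}.$$
By (2), (3) and monotonicity of eigenvalues,
$$\operatorname{tr}\Sigma_+^{-2}\le C\min\Big(\frac b\tau,\ \frac1{\tau^4}\sum_ir_i^3\Big).$$
As $\mathbf Er_i^6\le C\mu^{-6}$, Minkowski's inequality yields
$$\big\{\mathbf E(\operatorname{tr}\Sigma_+^{-2})^2\big\}^{1/2}\le Cb\,\tau^{-4}\min(\tau,1/\mu)^3\le CNb/n.\tag{5}$$
Also $\Sigma\succeq I$, so rank-one interlacing gives $\operatorname{tr}\Sigma^{-2}\le1+\operatorname{tr}\Sigma_+^{-2}$.

Put $M=\Sigma^{-1/2}\operatorname{diag}(\delta_i)\Sigma^{-1/2}$. Its eigenvalues lie in $[-1/2,1/2]$, and $t:=\operatorname{tr}M^2\le\delta^2\operatorname{tr}\Sigma^{-2}$. Gaussian integration gives, for the mixture on this block,
$$1+\chi^2=\tfrac12\det(I-M^2)^{-1/2}+\tfrac12\det(I+M^2)^{-1/2}\le e^{\operatorname{tr}M^4}\cosh(t/2)\le e^{2t^2}.$$
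Sum the logarithms over the blocks and average over $U$. By (5), this proves (4).

For part 1, use the original covariance $\Sigma_+$ with $b=n$, and define $M$ with $\Sigma_+$ in place of $\Sigma$. The conditional divergence is
$$\tfrac12\{\operatorname{tr}M-\log\det(I+M)\}\le\operatorname{tr}M^2\le\operatorname{tr}\Sigma_+^{-2}.$$
Its mean is at most $CN$ by (5).

*Step 3: the case $\mu>1$.* Form the cells on the whole index set. By (2) and (3),
$$s^2R_n+\tau^2\operatorname{diag}(U)\succeq\operatorname{diag}\{s^2/(4r_i^2)\}.$$
Replacing the left side by the right side again gives a more informative experiment. Given $U$, all returns are now independent. If return $i$ has Brownian variance $1+z$, its density is
$$f_z=\sum_{k\ge0}\pi_k\,\phi_{t^2+z+kS^2/\mu'},\qquad t^2=1+\frac{s^2}{4r_i^2}.$$
Here $\mu'=\mu-1$, and $\pi_k$ are the Poisson$(\mu')$ probabilities. Note that $t\ge\tau/(2r_i)$ and $t^2\le3S^2$. Define
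$$I_i=\max_{j=1,2}\ \sup_{|z|\le1/2}\int\frac{(\partial_z^jf_z)^2}{f_0}.$$

For $w\ge1$ and $|z|\le1/2$, the ratio $(w+z)/w$ lies in $[1/2,3/2]$. Scaling therefore gives
$$\int\frac{(\partial_z^j\phi_{w+z})^2}{\phi_w}\le Cw^{-2},\qquad j=1,2.\tag{6}$$
By Jensen's inequality,
$$f_0\ge\phi_{t^2}\sum_k\pi_k\Big(1+\frac{kS^2}{\mu't^2}\Big)^{-1/2}\ge\Big(1+\frac{S^2}{t^2}\Big)^{-1/2}\phi_{t^2}\ge\frac t{2S}\,\phi_{t^2}.$$
We use this lower bound for the term $k=0$ of $\partial_z^jf_z$. For the other terms, write $w_k=t^2+kS^2/\mu'$. By Cauchy–Schwarz,
$$\frac{\big(\sum_{k\ge1}\pi_k\partial_z^j\phi_{w_k+z}\big)^2}{f_0}\le\sum_{k\ge1}\pi_k\frac{(\partial_z^j\phi_{w_k+z})^2}{\phi_{w_k}}.$$
Moreover,
$$\sum_{k\ge1}\frac{\pi_k}{k^2}\le6\sum_{k\ge1}\frac{\pi_k}{(k+1)(k+2)}\le\frac6{\mu'^2}.$$
Together with (6), these bounds give
$$I_i\le C\big(e^{-2\mu'}St^{-5}+S^{-4}\big).\tag{7}$$
Hence $I_i\le Cr_i^5N/n$. By (3), every fixed moment of $r_i$ is bounded. Part 1 follows, since the conditional divergence is at most $\sum_iI_i$.

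For (4), let $\mathcal I$ be the sum of $I_i$ over one block, so that $\mathbf E\mathcal I^2\le C(N/m)^2$. Split the likelihood ratio into its odd and even parts in the sign $\xi$:
$$f_{\xi\delta_i}/f_0=1+\xi O_i+E_i.$$
Both $O_i$ and $E_i$ have mean zero under $f_0$. By Taylor's formula, their second moments are at most $\delta^2I_i$ and $\delta^4I_i$.

The null expectation of the product of the block likelihood ratios for signs $\xi$ and $\xi'$ is therefore at most
$$\exp\{\xi\xi'D_1+(\xi+\xi')D_2+D_3\},\qquad |D_j|\le\delta^{j+1}\mathcal I .$$
Averaging over both signs gives
$$1+\chi^2\le e^{D_3}\cosh(D_1)\cosh(2D_2)\le\exp\{\delta^4(\mathcal I+\mathcal I^2)\}.$$
Summing the logarithms and averaging over $U$ proves (4).

*Step 4: the alternatives.* Take $m=\lceil\max(1,N)^{2/(4\beta+1)}\rceil\le n$ and $\delta=a_0m^{-\beta}$, where $a_0\le\min\{1/2,L/(2\pi)\}$. Set
$$\sigma^2_{1-t}=1+\delta\,\xi_j\sin^2(\pi nt/b),\qquad (j-1)b/n\le t\le jb/n,\quad j\le m,$$
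and $\sigma^2=1$ elsewhere. Since $b/n\ge1/(2m)$,
$$|\sigma_t^2-\sigma_{t'}^2|\le2\pi\delta\min(1,m|t-t'|)\le L|t-t'|^\beta .$$
Thus $\sigma\in\mathcal S(\beta,L)$. The variation within the blocks alone gives $d(\sigma)^2\ge(mb/n)\delta^2/8\ge\delta^2/16$.

By (4) and $\beta\ge1/4$,
$$\mathrm{KL}(\overline P\|P_1)\le Ca_0^4\big(m^{1-4\beta}+N^2m^{-1-4\beta}\big)\le Ca_0^4 .$$
For small $a_0$, the total variation distance is at most $\varepsilon$. The average power over the signs is then at most $\alpha+\varepsilon$, which proves part 2. $\square$

The proof of Theorem 2 uses three lemmas. For a characteristic function $\psi$, put
$$\Psi(u)=u^2\psi(u),\qquad Q=\frac1q\sum_{|j|<q}|\psi(j/q)| .$$
Suppose that the characteristic function of a variable $x$ is bounded in modulus by $|\psi|$. Expanding the square gives, for every $w$,
$$\mathbf E\langle e^{\mathrm iux},w\rangle^2\le\frac1{q^2}\sum_{u,u'}|w(u)||w(u')||\psi(u-u')|\le Q\|w\|^2.\tag{8}$$
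Let $\mathcal D(\mu)$ be the set of infinitely divisible characteristic functions without Gaussian part whose Lévy measure $\nu'$ satisfies $\int\min(1,y^2)\,\nu'(dy)\le\mu$.

**Lemma 1.** *If $q\ge2$, $\mu\le\log q$ and $\psi\in\mathcal D(\mu)$, then*
$$\|\Psi\|\ge ce^{-\mu},\qquad \|\Psi\|^2/Q\ge ce^{-8\mu/5}.\tag{9}$$

**Proof.** The Fejér weights $(q-|j|)/q^2$, $|j|<q$, sum to one and have a nonnegative cosine transform. Hence
$$\sum_{|j|<q}\frac{q-|j|}{q^2}\{1-\cos(jy/q)\}\le\min(1,y^2).$$
Put $\omega_j=2(q-j)/\{q(q-1)\}$ for $1\le j<q$. These weights sum to one and are at most $2/q$. Since $-\log|\psi(u)|=\int(1-\cos uy)\,\nu'(dy)$, we obtain
$$-\sum_j\omega_j\log|\psi(j/q)|\le\frac{\mu q}{q-1}\le\mu+1.$$
Also $\sum_j\omega_j\log(q/j)\le(2/q)\log(q^q/q!)\le2$. Jensen's inequality gives
$$\|\Psi\|^2\ge\frac12\sum_j\omega_j(j/q)^4|\psi(j/q)|^2\ge\frac12e^{-10-2\mu}.$$

Next, split the sum defining $Q$ at frequency $z>0$. By Cauchy–Schwarz,
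$$Q\le\frac1q+2z+2\|\Psi\|\Big(\frac1q\sum_{u>z}u^{-4}\Big)^{1/2}\le\frac1q+2z+C\|\Psi\|z^{-3/2}.$$
Take $z=\|\Psi\|^{2/5}$. Since $1/q\le e^{-\mu}\le C\|\Psi\|$ and $\|\Psi\|\le1$, we get $Q\le C\|\Psi\|^{2/5}$. Therefore $\|\Psi\|^2/Q\ge c\|\Psi\|^{8/5}$, and (9) follows. $\square$

**Lemma 2.** *Let $q=n$ and $1<\mu\le\log n$. There is a set $\mathcal W$ of unit vectors with $\log|\mathcal W|\le C\mu^2\log n$ such that*
$$\max_{w\in\mathcal W}\langle\Psi,w\rangle\ge0.9\|\Psi\|\qquad\text{for all }\psi\in\mathcal D(\mu).\tag{10}$$

**Proof.** Put $F_0=0$ and
$$F_y(u)=\frac{e^{\mathrm iuy}-1-\mathrm iuy\mathbf 1_{\{|y|\le1\}}}{\min(1,y^2)},\qquad y\ne0.$$
Then $|F_y(u)|\le2$ for $0<u\le1$. Let $\mathcal Y=(100\mu)^{-1}\mathbb Z\cap[-1,2\pi n+2]$, and let $k=\lceil C_0\mu^2\rceil$ for a large absolute constant $C_0$. Let $\mathcal W$ consist of the normalizations of the vectors
$$u^2\exp\Big\{\mathrm iuy_0+\frac\mu k\sum_{l=1}^kF_{y_l}(u)\Big\},\qquad y_0,\dots,y_k\in\mathcal Y.\tag{11}$$
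Its cardinality is at most $(Cn\mu)^{k+1}$, as required.

By the Lévy–Khintchine formula,
$$\psi(u)=\exp\{\mathrm iuy_0+\mu\,\mathbf EF_y(u)\}$$
for some real $y_0$. Here $y$ has the law $\min(1,y^2)\nu'(dy)/\mu$, completed to a probability by an atom at zero. Draw $y_1,\dots,y_k$ independently from this law, and put
$$\Xi(u)=\frac\mu k\sum_{l=1}^k\{F_{y_l}(u)-\mathbf EF_y(u)\}.$$
By Hoeffding's lemma, the real and imaginary parts of $\Xi(u)$ are sub-Gaussian with variance parameter $4\mu^2/k$. Hence
$$\mathbf E|e^{\Xi(u)}-1|^2\le\mathbf E\big[|\Xi(u)|^2e^{2|\Xi(u)|}\big]\le C\mu^2/k\le1/100.$$
Some realization therefore satisfies $\|\Psi e^\Xi-\Psi\|\le\|\Psi\|/10$.

It remains to move $y_0,\dots,y_k$ into $\mathcal Y$. For $0<|y|\le1$, we have $F_y(u)=-u^2\int_0^1(1-t)e^{\mathrm ituy}dt$, which is 1-Lipschitz in $y$. Round such a point to the nearest nonzero grid point in $[-1,1]$. On our frequencies, $e^{\mathrm iuy}$ is 1-Lipschitz and $2\pi n$-periodic in $y$. Reduce $y_0$ and the points with $|y_l|>1$ into $(1,2\pi n+1]$, and round upwards.

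The exponent changes by at most $0.02$, modulo $2\pi\mathrm i$. The resulting vector (11) lies within $\|\Psi\|/5$ of $\Psi$. The cosine of its angle with $\Psi$ is thus at least $\sqrt{24/25}>0.9$. $\square$

We next describe the pre-averaged returns. We have
$$x_i=y_i+\theta\int g_i\,dJ+\overline\epsilon_i,\qquad y_i=\theta\int g_i\,dX,\qquad g_i=\frac1p\sum_{r=1}^p\mathbf 1_{((k+r)/n,(k+p+r)/n]},$$
where $\overline\epsilon_i$ is the noise term. Here $0\le g_i\le1$ and $\int g_i=p/n$. The supports of the $g_i$ are disjoint and have length $(2p-1)/n$. Hence $p/(2n)\le\int g_i^2\le p/n$.

The quadratic variation belonging to $y_i$ is $\kappa v_i$, where
$$\kappa=\theta^2\int g_i^2\in\Big[\frac{p^2}{80\tau^2},\frac1{40}\Big],\qquad v_i=\frac{\int g_i^2\sigma^2}{\int g_i^2}\in[0,2].$$
The jump and noise terms are i.i.d. across windows. The variable $\overline\epsilon_i$ is symmetric with variance at most $1/20$. Its characteristic function $\varphi$ therefore takes values in $[39/40,1]$ for $|u|\le1$.

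From now on, $\psi$ is the characteristic function of $\theta\int g_i\,dJ$. Since $\theta^2\le n/\tau$,
$$\iint\min\{1,\theta^2g_i(t)^2x^2\}\,\nu(dx)\,dt\le(2p-1)\mu .$$
If $\mu>1$, then $p=1$, and $N\ge1$ forces $\mu\le\log n$. So Lemmas 1 and 2 apply. If $\mu\le1$, then $(2p-1)\mu\le2$, so $\|\Psi\|=|\psi(1)|\ge e^{-4}$ and $Q=1$. As $\cos(\pi/8)>0.9$, the inequalities in (9) and (10) hold for our $\psi$ in both cases.

Define
$$G(v)=\langle e^{-\kappa vu^2/2}\varphi\psi,\widehat w\rangle,\qquad a=\kappa\|\Psi\|/2,\qquad N_*=Ka^2/Q .$$
Since $K\ge n/(12p)\ge N/12$, it follows from (9) that
$$N_*\ge c\,\frac np\,\frac{p^4}{\tau^4}\,e^{-8\mu/5}=cN.\tag{12}$$

**Lemma 3.** *Let $X=\int\sigma\,dB$, where $\sigma$ is progressive, $\sigma^2\le2$, and the underlying sigma-field $\mathcal F$ is independent of $(J,\epsilon)$. With probability at least $1-C/N-2e^{CH-cN}$,*
$$a/2\le-G'(v)\le a\qquad\text{for all }v\in[0,2].\tag{13}$$

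**Proof.** The $y_i$ are martingale differences with conditional variances at most $1/20$ and bounded fourth moments. By Chebyshev's inequality, outside an event of probability $C/K$, their averages over group 0 satisfy $|\overline y|\le1/40$ and $\overline{y^2}\le1/10$. When these bounds hold,
$$\overline\psi(u):=\mathbf E[\widehat\psi(u)\mid\mathcal F]=\psi(u)\varphi(u)\frac1K\sum_ie^{\mathrm iuy_i}$$
satisfies $|\overline\psi-\psi|\le|\psi|/10$ on $[0,1]$.

Given $\mathcal F$, the variables $\langle u^2e^{\mathrm iux_i},w\rangle$ are independent. They are bounded by 1, and by (8) their second moments are at most $Q$. By Bernstein's inequality and (9),
$$\max_{w\in\mathcal W}|\langle u^2(\widehat\psi-\overline\psi),w\rangle|\le\|\Psi\|/20,$$
except with probability at most
$$2|\mathcal W|\exp\{-cK\min(\|\Psi\|^2/Q,\|\Psi\|)\}\le2e^{CH-cN}.$$

Outside the two exceptional events, $|\langle u^2\widehat\psi-\Psi,w\rangle|\le0.15\|\Psi\|$ for all $w\in\mathcal W$. Then (10) gives $\langle\Psi,\widehat w\rangle\ge0.6\|\Psi\|$. Finally,
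$$-G'(v)=\frac\kappa2\langle e^{-\kappa vu^2/2}\varphi\,\Psi,\widehat w\rangle,\qquad 0.95\le e^{-\kappa vu^2/2}\varphi(u)\le1,$$
which proves (13). $\square$

**Proof of Theorem 2.**

**(1)** Under constant volatility the $x_i$ are i.i.d. Condition on group 0 and on the unordered scores in each of groups 1 and 2. The two groups are then independent uniform permutations of fixed vectors.

The centered vectors of block means have mean zero and covariances $(\widehat s^{\,2}/\ell)\mathsf P$ and $(\widehat s'^{\,2}/\ell)\mathsf P$, where $\mathsf P$ is the centering projection on $\mathbb R^m$. Their scalar product has second moment $(m-1)\widehat s^{\,2}\widehat s'^{\,2}/\ell^2$. This gives $\mathbf E\mathcal T^2\le1$, and Chebyshev's inequality gives the level.

**(2)** For $z\in\mathbb R^m$, write $|z|_m^2=m^{-1}\sum_j(z_j-\overline z)^2$. Put $V=m^{-1}Y^\top\mathsf PY'$, so that
$$\mathcal T=\frac{N_*}{\sqrt{m-1}}\cdot\frac V{a^2}\cdot\frac Q{\widehat s\,\widehat s'}.\tag{14}$$
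For large $A$, the event (13) has probability at least $1-\varepsilon/3$. Condition on a value of group 0 for which it holds. The other scores are then independent, with means $G(v_i)$ and second moments at most $Q$.

Write $d=d(\sigma)$ and $e_m=e_m(\sigma)$. Let $\overline v_j$ be the average of $\sigma^2$ over block $j$, and put $\Gamma_j=G(\overline v_j)$. Then $|\overline v|_m^2=d^2-e_m^2$. The identity $|z|_m^2=(2m^2)^{-1}\sum_{j,k}(z_j-z_k)^2$ and (13) give
$$\tfrac14a^2(d^2-e_m^2)\le|\Gamma|_m^2\le a^2d^2 .$$
Let $j(i)$ be the block of window $i$. Since $g_i^2/\int g_i^2\le2n/p$, Jensen's inequality gives
$$|\mathbf EY-\Gamma|_m^2\le\frac{a^2}K\sum_{i\in\text{group }1}(v_i-\overline v_{j(i)})^2\le\frac{2na^2}{Kp}e_m^2\le24a^2e_m^2 .$$
The same bound holds for $Y'$. For large $A$, it follows that $\mathbf EV\ge a^2d^2/8$ and that $|\mathbf EY|_m$ and $|\mathbf EY'|_m$ are at most $2ad$.

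The vectors $Y$ and $Y'$ are independent, with covariances at most $(Q/\ell)I$. Hence
$$\operatorname{Var}V\le\frac{8a^2d^2Q}K+\frac{mQ^2}{K^2}=a^4d^4\Big(\frac8{N_*d^2}+\frac m{N_*^2d^4}\Big)\le\frac CA\,a^4d^4 ,$$
where we used (12). So $V\ge a^2d^2/16$ with probability at least $1-\varepsilon/3$.

Also $\mathbf E\,\widehat s\,\widehat s'\le2Q$, so $\widehat s\,\widehat s'\le6Q/\varepsilon$ with probability at least $1-\varepsilon/3$. On these events, (14) gives $\mathcal T\ge c\varepsilon A$, which exceeds $\alpha^{-1/2}$ for large $A$.

For $\sigma\in\mathcal S(\beta,L)$, write the variance within each block as an average of squared differences. This gives
$$e_m^2\le m\int_0^{1/m}\!\!\int_0^{1-z}(\sigma^2_{t+z}-\sigma_t^2)^2\,dt\,dz\le L^2m^{-2\beta}.$$
With the stated $m$, both $m^{-2\beta}$ and $\sqrt m/N$ are of order $N^{-4\beta/(4\beta+1)}$, which proves the second assertion.

**(3)** By Girsanov's theorem we may assume $b=0$. The change of measure is equivalent and $\mathcal F$-measurable, and it does not depend on $n$. It therefore preserves the law of $(J,\epsilon)$, its independence of $\mathcal F$, and convergence of probabilities to zero.

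Off $\Omega^v$, the statistic coincides almost surely with the one computed from $X=\sigma_0B$. By part 1, applied conditionally on $\sigma_0$,
$$P\big(\{\mathcal T>N^{1/4}\}\setminus\Omega^v\big)\le N^{-1/2}.$$

For the power, let $v_j^-=\sigma^2_{(j-1)/m}$, and let $\omega_m$ be the largest oscillation of $\sigma^2$ over a block. Then $\omega_m\to0$ and $|v^-|_m\to d(\sigma)$ almost surely. The exponential martingale shows that
$$D_i(u)=e^{-\kappa v^-_{j(i)}u^2/2}\big(e^{\mathrm iuy_i+\kappa v_iu^2/2}-1\big)$$
are uniformly bounded martingale differences. Moreover,
$$\big|e^{\mathrm iuy_i}-e^{-\kappa v^-_{j(i)}u^2/2}-D_i(u)\big|\le C\kappa u^2\omega_m .$$
Let $\overline D_j$ be the mean of $D_i$ over the group 1 windows of block $j$. Then
$$\big|\mathbf E[Y_j\mid\mathcal F,\text{group }0]-G(v_j^-)\big|\le\|\overline D_j\psi\|+Ca\omega_m,$$
and $\mathbf E\|\overline D_j\psi\|^2\le C\|\psi\|^2/\ell\le CQ/\ell$. By (8), the conditional variance of $Y_j$ is at most $Q/\ell$.

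Since $Q/\ell=a^2m/N_*=o(a^2)$, we obtain $|Y-G(v^-)|_m=o_P(a)$, and likewise for $Y'$. Lemma 3 now gives
$$V/a^2\ge d(\sigma)^2/4-o_P(1).$$
By (8), we still have $\widehat s\,\widehat s'=O_P(Q)$. Finally, $N_*/\sqrt m\ge c\sqrt N$, so (14) shows that $\mathcal T/N^{1/4}\to\infty$ in probability on $\Omega^v$. $\square$

**Proof of Proposition 1.**

**(1)** With probability tending to one, truncation removes exactly the returns that contain jumps. Put $m=n/k_n$ and
$$W_i=e^\mu n(\Delta_i^nB)^2\mathbf 1_{\{\Delta_i^nJ=0\}}.$$
The $W_i$ are i.i.d. with mean 1 and variance $3e^\mu-1$. Every fixed moment is bounded, because $\mu\to0$.

Let $S_j=k_n^{-1/2}\sum_{i\in\text{block }j}(W_i-1)$. The statistic of LLZ is scale invariant, so on the above event it equals
$$\frac1{\sqrt{2m}}\Big\{\frac{\sum_jS_j^2-m\overline S^2}{2\overline W^2}-m\Big\}.$$
Here $\overline W=1+O_P(n^{-1/2})$, $m\overline S^2=O_P(1)$ and $\operatorname{Var}(S_j^2)\to8$. By Lyapunov's theorem,
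$$\sum_jS_j^2=m(3e^\mu-1)+\sqrt{8m}\,\zeta_n,\qquad \zeta_n\to^d\mathcal N(0,1).$$
The statistic is therefore $\zeta_n+3\sqrt{m/8}\,(e^\mu-1)+o_P(1)$. Since $\sqrt m\,\mu\to\gamma$, the claim follows.

**(2)** Let $\omega$ be smooth, even, compactly supported and equal to 1 on $[-1,1]$. Let $f$ be the real even Schwartz function whose Fourier transform is $u^2\omega(u)/2$. Put
$$R=2\sqrt{\log n},\qquad f_R(y)=aR^3f(Ry).$$
Give $\sqrt n\Delta_i^nJ^1$ and $\sqrt n\Delta_i^nJ^0$ the Lévy densities $f_R^+$ and $f_R^-$, respectively. Their masses are at most $aR^2\|f\|_1$, which is at most $\gamma\log n$ for small $a$. Their second moments are bounded.

Since $\int(e^{\mathrm iuy}-1)f_R(y)\,dy=au^2\omega(u/R)/2$, the characteristic functions of a scaled return under the two models agree for $|u|\le R$. Both functions and their first derivatives are bounded by $C(1+|u|)e^{-u^2/2}$. By Cauchy–Schwarz with weight $1+x^2$ and Plancherel's identity, the $L^1$ distance between the two densities is at most
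$$C\Big(\int_{|u|>R}(1+u^2)e^{-u^2}du\Big)^{1/2}=o(1/n).$$
Summing over the $n$ independent returns completes the proof. The bound is uniform over smaller values of $a$, which also justifies Remark 2. $\square$
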